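\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\lstart}{\lambda^{\star\top}}
\newcommand{\ki}{K_i}
\newcommand{\kp}{K_p}
\newcommand{\glo}{\underline{g}}
\newcommand{\ghi}{\overline{g}}
\newcommand{\clo}{\underline{c}}
\newcommand{\cupp}{\overline{c}}

\title{\LARGE \bf A short proof of exponential convergence for PI-controlled convex optimization with inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cerone, Fosson, Pirrera and Regruto that their proportional-integral dynamics converges exponentially on smooth, strongly convex problems with affine inequality constraints. The proof adds two scalar inequalities, one for each action of the controller. The first follows from complementarity and the second from completing a square. It needs no switching matrix, block matrix inequality or Schur complement. It also gives a better rate, and it removes the restrictions on the penalty parameter and on the ordering of the gains.
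\end{abstract}

\section{Introduction}\label{sec:IN}
A classical way to solve a constrained convex problem in continuous time is to descend its Lagrangian in the primal variable while ascending it in the multipliers \cite{kos56,arr58}. This is the primal-dual gradient dynamics (PDGD). For smooth, strongly convex costs and affine constraints of full row rank, its global exponential convergence has been established by frequency-domain arguments \cite{dhi19} and by Lyapunov functions with cross terms \cite{qu19,din19}.

Cerone, Fosson, Pirrera and Regruto regard the multipliers as control inputs and drive them with a proportional-integral (PI) law. They treat equality constraints in \cite{cmo} and inequality constraints in \cite{cfpr}. The main result of the latter paper, \cite[Theorem 2]{cfpr}, is global exponential convergence at an explicit rate. More recent works analyze other PI laws for inequalities, based on anti-windup \cite{cen26} or on the Fischer--Burmeister residual \cite{liu26}. We are not aware of an earlier simplification of the proof in \cite{cfpr}.

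This paper makes two contributions. The main one is a proof of that theorem which takes a few lines of vector algebra, starting from the optimality conditions. The second is a by-product: both terms in the rate improve, and two hypotheses turn out to be unnecessary.

Section \ref{sec:PS} recalls the dynamics, the known theorem and the ingredients of its proof. Section \ref{sec:PA} describes the idea of the new argument, and Section \ref{sec:CA} carries it out. Section \ref{sec:CON} draws the conclusions. Since the algorithm is unchanged, we refer to \cite{cfpr} for simulations.

\section{Problem statement and related work}\label{sec:PS}
Norms are Euclidean, and inequalities and maxima of vectors are taken componentwise. The problem is
\begin{equation}\label{opt}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad h(x)=Cx-d\leq 0,
\end{equation}
where $C\in\R^{m,n}$ satisfies $\clo I\preceq CC^\top\preceq\cupp I$ with $\clo>0$, and $f$ is smooth and strongly convex. As in \cite[Assumption 1]{qu19}, on which \cite{cfpr} relies, this means that $\ell I\preceq\nabla^2 f\preceq LI$ for some $0<\ell\leq L$.

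Since $C$ is onto, \eqref{opt} is strictly feasible and $C^\top$ is injective. The textbook Karush--Kuhn--Tucker (KKT) theorem \cite[Section 5.5.3]{boyd} therefore takes the following form.

\begin{theorem}[KKT conditions]\label{th:kkt}
Exactly one pair $(\xstar,\lstar)$ satisfies
\begin{equation}\label{KKT}
\nabla f(\xstar)+C^\top\lstar=0,\quad \lstar\geq0,\quad h(\xstar)\leq0,\quad \lstart h(\xstar)=0,
\end{equation}
and $\xstar$ is the minimizer of \eqref{opt}.
\end{theorem}

Fix $\rho>0$ and set
\begin{equation}\label{pe}
p:=\max\{\lambda+\rho h(x),0\},\qquad e:=\frac{p-\lambda}{\rho}.
\end{equation}
The augmented Lagrangian of \cite{qu19,cfpr} is $f+g$ with $g=(\|p\|^2-\|\lambda\|^2)/(2\rho)$, so that $\nabla_xg=C^\top p$ and $\nabla_\lambda g=e$. The PI dynamics of \cite{cfpr}, with gains $\ki>0$ and $\kp$, is
\begin{equation}\label{PI}
\dot x=-\nabla f(x)-C^\top p,\qquad \dot\lambda=\ki e+\kp C\dot x.
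\end{equation}
PDGD is the case $\kp=0$. The vector field is globally Lipschitz, so each initial state in $\R^{n+m}$ determines a unique $C^1$ solution on $[0,\infty)$.

By the fundamental theorem of calculus, the symmetric matrix $B=B(x):=\int_0^1\nabla^2f(\xstar+\theta(x-\xstar))\,d\theta$ satisfies
\begin{equation}\label{secant}
\nabla f(x)-\nabla f(\xstar)=B(x-\xstar).
\end{equation}
Any other symmetric matrices satisfying \eqref{secant} may be used in its place. The rate is expressed through constants $0<\glo\leq\ghi$ such that, for all $x$,
\begin{equation}\label{bounds}
\glo I\preceq B,\qquad B+\rho C^\top C\preceq\ghi I.
\end{equation}
For instance, $\glo=\ell$ and $\ghi=L+\rho\cupp$ are admissible.

The constants allowed by \eqref{bounds} are exactly those of \cite{cfpr}. There, they are lower and upper bounds over all states for $G_1:=B+\rho C^\top\Gamma C$. The matrix $\Gamma$ is diagonal, and $\Gamma_{jj}\in[0,1]$ is the slope of the chord of $\max\{\cdot,0\}$ between $\lstar_j+\rho h_j(\xstar)$ and $\lambda_j+\rho h_j(x)$. Thus $G_1$ lies between $B$ and $B+\rho C^\top C$, and it tends to these two matrices when $x$ is fixed and all $\lambda_j$ tend to $-\infty$ or to $+\infty$, respectively.

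Theorem 2 of \cite{cfpr} states that, if $\rho\cupp<1$, then $\|x(t)-\xstar\|$ and $\|\lambda(t)-\lstar\|$ are bounded by constant multiples of $\exp(-\mu_0t/2)$, where
\begin{equation}\label{mu0}
\mu_0:=\min\left\{\frac12\kp\clo,\ 2\glo-\frac{\kp}{\ki}\,\ghi^2\right\}.
\end{equation}
This is a convergence statement when $\mu_0>0$. Its proof assumes in addition that $\ki\geq\kp$.

That proof uses $\Gamma$ to write \eqref{PI} as a linear system with state-dependent coefficients, and reduces the claim to a block matrix inequality. It bounds the dual block, which contains the possibly indefinite matrix $CC^\top\Gamma+\Gamma CC^\top$, by a separate matrix inequality, \cite[Lemma 6]{qu19}. This is where $\rho\cupp<1$ and $\ki\geq\kp$ are needed. A Schur complement and a bound on the projector $C^\top(CC^\top)^{-1}C$ complete the argument.

\section{Proposed approach}\label{sec:PA}
Let $u:=x-\xstar$ and $v:=\lambda-\lstar$. We keep the Lyapunov function of \cite{cfpr},
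\[
V:=\ki\|u\|^2+\|v\|^2,
\]
but we do not express the residual $e$ in terms of $u$ and $v$. We leave it as a variable, and we compare both actions of the controller with the single quantity
\[
D:=u^\top Bu+\rho\|e\|^2.
\]
The integral action dissipates $D$. The proportional action dissipates $\|C^\top v\|^2$, at the cost of a multiple of $D$.

The first fact is a known property of PDGD; see, e.g., \cite[Eq.~(14)]{cen26}, where it yields asymptotic convergence. The monotonicity behind it is classical for augmented Lagrangians \cite{roc76}, and it also underlies \cite{dhi19,din19}. The idea of extracting dual decay from $\|C^\top v\|^2$ is known as well: \cite{cfpr} obtains this term from the proportional action, and \cite{qu19,liu26} obtain it from a cross term in the Lyapunov function. In \cite{liu26}, which concerns different dynamics, it is combined with the dissipation of a residual.

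What we add is inequality \eqref{P} below, which bounds the cost of the proportional action by $\ghi D$. It replaces all the matrix analysis described above.

\section{Convergence analysis}\label{sec:CA}
We first identify the equilibrium, as in \cite[Proposition 1]{cfpr}.

\begin{proposition}
The only equilibrium of \eqref{PI} is $(\xstar,\lstar)$.
\end{proposition}
\begin{proof}
A state is an equilibrium if and only if $e=0$ and $\nabla f(x)+C^\top\lambda=0$. Since $e=\max\{h(x),-\lambda/\rho\}$, these are the conditions \eqref{KKT}.
\end{proof}

\begin{theorem}[Global exponential convergence]\label{th:main}
Let $\rho>0$ and $0<\kp<2\ki/\ghi$, and define
\begin{equation}\label{mu}
\mu:=\min\left\{\kp\clo,\ 2\glo-\frac{\kp}{\ki}\,\glo\,\ghi\right\}>0.
\end{equation}
Then every solution of \eqref{PI} satisfies $V(t)\leq V(0)\exp(-\mu t)$ for all $t\geq0$.
\end{theorem}

\begin{proof}
We have $p-\lstar=v+\rho e$. Hence, by \eqref{KKT} and \eqref{secant},
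\begin{equation}\label{xdot}
\dot x=-Bu-C^\top(v+\rho e).
\end{equation}

\emph{Integral action.} By \eqref{pe}, the vector $s:=e-h(x)$ equals $\max\{-\lambda-\rho h(x),0\}/\rho$, so $s\geq0$ and $p^\top s=0$. Moreover, $e-Cu=s+h(\xstar)$. Using \eqref{xdot} and then \eqref{KKT},
\begin{equation}\label{I}
\begin{split}
u^\top\dot x+v^\top e+D&=(v+\rho e)^\top(e-Cu)\\
&=(p-\lstar)^\top\big(s+h(\xstar)\big)=p^\top h(\xstar)-\lstart s\leq0.
\end{split}
\end{equation}

\emph{Proportional action.} Let $a:=C^\top v$. By \eqref{xdot}, $Bu+\rho C^\top e=-\dot x-a$. Together with \eqref{bounds}, this gives
\begin{align*}
0&\leq(a+\ghi u)^\top B(a+\ghi u)+\rho\|Ca+\ghi e\|^2\\
&=a^\top(B+\rho C^\top C)a+2\ghi\,a^\top(Bu+\rho C^\top e)+\ghi^2D\\
&\leq\ghi\|a\|^2-2\ghi\,a^\top(\dot x+a)+\ghi^2D.
\end{align*}
Dividing by $\ghi$,
\begin{equation}\label{P}
2a^\top\dot x\leq\ghi D-\|a\|^2.
\end{equation}

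\emph{Sum.} By \eqref{PI}, \eqref{I} and \eqref{P},
\[
\dot V=2\ki\big(u^\top\dot x+v^\top e\big)+2\kp a^\top\dot x
\leq-(2\ki-\kp\ghi)D-\kp\|a\|^2.
\]
Since $D\geq\glo\|u\|^2$ and $\|a\|^2\geq\clo\|v\|^2$, we get $\dot V\leq-\mu V$, and the claim follows.
\end{proof}

\begin{corollary}[Theorem 2 of \cite{cfpr}]\label{cor}
If $\mu_0>0$, then every solution of \eqref{PI} satisfies
\[
\|x(t)-\xstar\|\leq\alpha_1\exp(-\mu_0t/2),\qquad
\|\lambda(t)-\lstar\|\leq\alpha_2\exp(-\mu_0t/2)
\]
with $\alpha_1=\sqrt{V(0)/\ki}$ and $\alpha_2=\sqrt{V(0)}$. Neither $\rho\cupp<1$ nor $\ki\geq\kp$ is required.
\end{corollary}
\begin{proof}
Since $\glo\leq\ghi$, the condition $\mu_0>0$ implies $0<\kp<2\ki/\ghi$ and $\mu_0\leq\mu$. Apply Theorem \ref{th:main}.
\end{proof}

\begin{remark}
The rates $\mu$ and $\mu_0$ are positive only for $\kp>0$. Thus, neither theorem covers PDGD or the negative values of $\kp$ used in the simulations of \cite{cfpr}.
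\end{remark}

\begin{remark}
One might prefer to bound $G_1$ only along a given trajectory, rather than over all states. The matrix analysis is unnecessary for that variant too. Put $b:=(I-\Gamma)v$, so that $v^\top b\geq\|b\|^2$. From $v+\rho e=\Gamma(v+\rho Cu)$ we get $e=\Gamma Cu-b/\rho$ and $\dot x=-G_1u-a+C^\top b$. In place of \eqref{I} and \eqref{P}, substitution and Young's inequality give
\begin{align*}
u^\top\dot x+v^\top e&=-u^\top G_1u-v^\top b/\rho\leq-\glo\|u\|^2-\|b\|^2/\rho,\\
2a^\top\dot x&\leq\ghi^2\|u\|^2+2\cupp\|b\|^2-\tfrac12\|a\|^2.
\end{align*}
Under the hypotheses $0<\kp\leq\ki$ and $\rho\cupp<1$ of \cite{cfpr}, the same sum as before yields $\dot V\leq-\mu_0V$, whatever the sign of $\mu_0$.
\end{remark}

\subsection{Example on the two rate estimates}
We compare \eqref{mu0} and \eqref{mu} on the scalar problem of \cite{cfpr}, which minimizes $\frac12wx^2$ subject to $x\leq0$, with $w>0$. Here $\clo=\cupp=1$, $\glo=w$ and $\ghi=w+\rho$. Take $w=1$, $\rho=\frac12$ and $\kp=1$.

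For $\ki=\frac32$, we find $\mu_0=\frac12$ and $\mu=1$, so the guaranteed rate doubles. For $\ki=1$, we find $\mu_0=-\frac14$, which does not guarantee convergence, whereas $\mu=\frac12$.

\section{Conclusion}\label{sec:CON}
The exponential convergence theorem of \cite{cfpr} follows from one complementarity inequality and one completed square. The simplification comes from keeping the multiplier residual as a variable, so that the dissipation of the integral action directly absorbs the cross terms of the proportional action. The resulting estimate holds for every $\rho>0$ under the single condition $0<\kp<2\ki/\ghi$, and it improves the original rate.

\end{document}
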